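\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\p}{\mathbf{p}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\promax}{\textsc{ProMax}}
\newcommand{\QR}{\textsf{Q-Round}}
\newcommand{\NR}{\textsf{NR-Threshold}}

\begin{document}
\title{Profit Maximization over Social Networks\\ with Guarantees for Both Seeds and Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the profit maximization problem of Lu and Lakshmanan, a seller chooses a seed set and a price for every user of a social network, and adoptions spread by a linear threshold process. Their approximation theorem holds for fixed prices, as do its later improvements. The best of these earns $R^*-C^*-C^*\ln(R^*/C^*)$ against a seed set with revenue $R^*$ and acquisition cost $C^*$. We give guarantees against the best \emph{pair} of seeds and prices, for arbitrary user-specific valuation distributions. On acyclic networks, a deterministic polynomial-time algorithm attains the same bound against this stronger benchmark, up to an additive $\epsilon$, although the optimally priced revenue is not submodular. On arbitrary $n$-node networks, a randomized algorithm earns $(\sqrt{R^*/\Lambda}-\sqrt{C^*})^2-\epsilon$ whenever $R^*\ge\Lambda C^*$, where $\Lambda=3+\ln n$. No constant can replace $\Lambda$ unless $\mathbf{NP}=\mathbf{RP}$: for every $K$, it is NP-hard to distinguish instances where one seed returns $K$ times its cost from instances where no strategy is profitable.
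\end{abstract}

\section{Introduction}\label{sec:intro}

A viral marketing campaign pays to reach a few users and relies on word of mouth to reach the rest~\cite{DR}. Kempe et al.~\cite{KKT} formalized the choice of these seeds as influence maximization. They showed that under the Linear Threshold (LT) model the spread is monotone and submodular, so that greedy selection gives a $(1-1/e)$-approximation.

Lu and Lakshmanan~\cite{LL} added money to this picture. In their LT model with user valuations (LT-V), an influenced user adopts only if she can accept her quoted price, and only adopters pass influence on. Their \emph{profit maximization} problem (\promax) asks for a seed set $S$ and a price vector $\p$ that maximize expected revenue minus acquisition cost. Their approximation theorem~\cite[Theorem~3]{LL} concerns a restricted case with fixed prices, in which the profit is a set function $\hat\pi$. It says that the greedy set $S_g$ satisfies
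\begin{equation}\label{eq:LL}
\hat\pi(S_g)\ge(1-1/e)\,\hat\pi(S^*)-\Theta(\max\{|S_g|,|S^*|\}).
\end{equation}
The strongest general successor of~\eqref{eq:LL} that we know of is due to Jin et al.~\cite{Jin}. If $S^*$ has revenue $R^*$ and cost $C^*\le R^*$, they obtain profit
\begin{equation}\label{eq:Gamma}
\Gamma(R^*,C^*)=R^*-C^*-C^*\ln\frac{R^*}{C^*}=\max_{t\ge0}\big[(1-e^{-t})R^*-tC^*\big].
\end{equation}

Both results compare seed sets under one given price vector, and so leave out half of \promax. That half is not a routine addition. Charging a user can cut off everyone downstream of her, and once prices are optimized the revenue is no longer submodular in the seeds. The three pricing algorithms of~\cite{LL} can earn nothing on a tree whose optimal profit is linear in its size (Sec.~\ref{sec:prop}).

We prove what are, to our knowledge, the first guarantees for the full problem. From now on $R^*$ and $C^*$ refer to an \emph{arbitrary pair} $(S^*,\p^*)$.
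\begin{itemize}
\item On acyclic networks, our algorithm \QR{} earns $\Gamma(R^*,C^*)-\epsilon$ (Theorem~\ref{thm:dag}). Earlier methods give this bound only if they are told $\p^*$.
\item On all networks, \NR{} earns $(\sqrt{R^*/\Lambda}-\sqrt{C^*})^2-\epsilon$ for $R^*\ge\Lambda C^*$, where $\Lambda\le3+\ln n$ (Theorem~\ref{thm:gen}). In the restricted case $\Lambda=1$, and a bound of the form~\eqref{eq:LL} follows as a special case.
\item On networks with cycles, no guarantee $\alpha R^*-\beta C^*$ with constants $\alpha>0$ and $\beta$ is achievable unless $\mathbf{NP}=\mathbf{RP}$ (Theorem~\ref{thm:hard}). So the first result cannot extend to all networks, and the factor in the second must be unbounded.
\end{itemize}

\paragraph{Road-map.}
Earlier work is reviewed in Sec.~\ref{sec:bgd}. Sec.~\ref{sec:model} sets up the model and proves the hardness result. The two algorithms are analyzed in Sec.~\ref{sec:algo}, and Sec.~\ref{sec:concl} lists what remains open.

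\section{Background and Related Work}\label{sec:bgd}

\paragraph{The Linear Threshold Model.}
The LT process is equivalent to reachability in a random graph in which each node keeps at most one incoming edge~\cite{KKT}. The spread is therefore a sum over simple paths~\cite{CYZ,SimPath}. It is easy to compute on acyclic graphs and \#P-hard in general~\cite{CYZ}. Liu and Tao~\cite{LiuTao} recently showed that influence maximization remains APX-hard on acyclic graphs.

\paragraph{Profit at Fixed Prices.}
For fixed prices, the profit is a monotone submodular function minus a linear one~\cite{LL}. Tang et al.~\cite{TTY} studied such objectives for viral marketing. The guarantee $(1-1/e)R^*-C^*$ was developed in~\cite{SVW,Feldman,Harshaw}. The curve~\eqref{eq:Gamma} is optimal for general monotone submodular functions~\cite{Jin,BF}. Feige et al.~\cite{PASS} had earlier proved bounds of this shape for maximum facility location, with one term per facility of the optimum. Theorem~\ref{thm:dag} is stated in their per-element style.

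\paragraph{Pricing in Networks.}
Hartline et al.~\cite{HMS} let the seller approach every buyer directly. Arthur et al.~\cite{AMSX} are closer to our setting, since their offers travel with a cascade. They take the seeds as given and assume an undirected graph with one buyer model shared by all users. Their approximation ratio depends on that model.

\paragraph{Techniques We Build On.}
Relaxing to marginal distributions and rounding at a common quantile is known from submodular minimization~\cite{Bach}. Here that rounding is infeasible, and our main step is to repair it without loss (Lemma~\ref{lem:cap}). Our objective corresponds to the Poisson rounding of Dughmi et al.~\cite{DRY}. \NR{} combines a single selection threshold, as in streaming algorithms~\cite{Sieve}, with no-regret learning~\cite{FS}, analyzed in the manner of smoothness arguments~\cite{Rough}. Lemma~\ref{lem:loop} is a form of the classical loop-erasure identity~\cite{LawLim}.

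\section{The LT-V Model and Its Properties}\label{sec:model}

\subsection{Model and Problem Definition}

The network is a directed graph $G=(V,E)$ on $n$ nodes without self-loops. Edge $(i,j)$ has weight $w_{i,j}>0$, non-edges have weight $0$, and $\sum_iw_{i,j}\le1$ for all $j$. Each user $i$ has a valuation $v_i\in[0,1]$ and a threshold uniform in $[0,1]$, all independent. Seeds are influenced at the start. Any other user becomes influenced when the weight of her adopting in-neighbors reaches her threshold. An influenced user adopts, and pays $p_i$, if $p_i\le v_i$.

Put $q_i(p)=\Pr[v_i\ge p]$, so that $q_i(0)=1$. We assume that the input numbers are rational and that $q_i(p)$ is a rational computable in polynomial time for rational $p$. Each seed costs $c>0$.

\begin{definition}[\promax~\cite{LL}]
A \emph{strategy} is a pair $(S,\p)$ with $S\subseteq V$ and $\p\in[0,1]^V$. Its revenue $R(S,\p)$ is the expected total payment. The goal is to maximize $\pi(S,\p)=R(S,\p)-c|S|$.
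\end{definition}

For a benchmark strategy $(S^*,\p^*)$ we write $R^*=R(S^*,\p^*)$, $C^*=c|S^*|$ and $q_i^*=q_i(p_i^*)$. In the restricted case of~\cite{LL}, all valuations equal $p$, and seeds cost $c_a$ and get the product free. This is the instance with $c=p+c_a$, where quoting $p$ to everyone is optimal for every $S$.

\subsection{Revenue as a Sum over Paths}\label{sec:prop}

The \emph{reverse chain} is the Markov chain that moves from $j$ to $i$ with probability $w_{i,j}$ and halts with the remaining probability. All walks below follow this chain, against the direction of influence. The weight $W(\gamma)$ of a walk is the product of its transition probabilities. A \emph{path} is a walk without repeated nodes, possibly a single node. Disjointness of the corresponding events gives the following fact.

\begin{quote}
(P) For any node $j$ and set $T$, the paths from $j$ that meet $T$ exactly in their last node have total weight at most $1$.
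\end{quote}

Given a strategy, the \emph{flow} on a path $\gamma=(i_0,\dots,i_\ell)$ is
\[
f(\gamma)=p_{i_0}\,W(\gamma)\prod_{t=0}^{\ell}q_{i_t}(p_{i_t})\prod_{t=0}^{\ell-1}\ind[i_t\notin S].
\]
For $i\notin A\subseteq V$, let $Z_i^A$ be the total flow on paths that end at $i$ and avoid $A$. Let $U_i^A=\ind[i\notin S]Z_i^A$. Splitting off the last step gives
\begin{equation}\label{eq:rec}
Z_i^A=q_i(p_i)\,(p_i+Y_i^A),\qquad\text{where}\quad Y_i^A=\sum_{j\notin A\cup\{i\}}w_{i,j}\,U_j^{A\cup\{i\}}.
\end{equation}
We omit $A$ when it is empty. By (P), $Y_i^A\le Y_i\le n-1$. Note that $Y_i$ depends neither on $p_i$ nor on whether $i\in S$. If $G$ is acyclic, then simply $Y_i=\sum_jw_{i,j}U_j$.

\begin{lemma}\label{lem:path}
$R(S,\p)=\sum_{i\in S}Z_i$.
\end{lemma}
\begin{proof}
We use the live-edge description of LT-V from~\cite{KKT} and~\cite[proof of Theorem~4]{LL}. Each node $j$ independently makes at most one incoming edge live, choosing $(i,j)$ with probability $w_{i,j}$. A node adopts exactly when a live path joins it to a seed and all nodes of that path accept their prices. It suffices to trace this path back to the first seed on it. For a given node, the resulting paths $\gamma$ describe disjoint events, and $f(\gamma)$ is the node's price times the probability of the event.
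\end{proof}

Two examples show why fixed-price results do not solve \promax.

First, let node $1$ have edges of weight $1$ to nodes $2$ and $3$, with all valuations uniform on $[0,1]$. Since $\max_p(1-p)(p+y)=(1+y)^2/4$ for $y\in[0,1]$, the function $\max_\p R(S,\p)$ equals $36/64$, $41/64$ and $48/64$ on $\{1\}$, $\{1,2\}$ and $\{1,2,3\}$. By the symmetry of nodes $2$ and $3$, it is not submodular.

Second, take a root $r$ of valuation $0$ and $N\ge3$ branches $r\to a_j\to b_j$ with weights $1$. Each $a_j$ has valuation $1/N$ with probability $1/N$, and $0$ otherwise. Each $b_j$ has valuation $1/2$, and $c=0.9$. The algorithms \textsf{All-OMP}, \textsf{FFS} and \textsf{PAGE} of~\cite{LL} all charge each non-seed a price maximizing $p\,q_i(p)$. Under any such strategy every $Z_i$ is at most $1/2+1/N<c$, so the profit is at most $0$. Yet seeding $r$ and quoting $0$ to $r$ and the $a_j$ yields revenue $N/2$. Here Theorem~\ref{thm:dag} guarantees profit $N/2-O(\log N)$.

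\subsection{Hardness on Networks with Cycles}

\begin{theorem}\label{thm:hard}
For every integer $K\ge1$, it is NP-hard to distinguish the following two cases, even if $c=1/2$ and each valuation takes at most two values:
(Yes) some strategy with one seed has revenue at least $Kc$;
(No) no strategy has positive profit.
\end{theorem}

The reduction exploits the fact that a path cannot revisit a node. Flows with different histories must then leave a common gadget by different exits.

\begin{proof}
We reduce from Label Cover in the following form~\cite{Raz,Feige}. An instance is a simple biregular bipartite graph $(A\cup B,F)$ with degrees at most $\Delta$, and maps $g_e\colon[\Sigma]\to[\Sigma]$ for $e\in F$. Labels $a$ of $x\in A$ and $b$ of $y\in B$ satisfy $e=xy$ if $g_e(a)=b$. For each $\eta>0$ there are constants $\Sigma,\Delta$ for which it is NP-hard to distinguish fully satisfiable instances from those where every labeling satisfies at most an $\eta$ fraction of the edges. Take $J=60K$ and $\eta=1/(8J^5)$.

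\emph{Options and lanes.}
An \emph{option} is a pair $(e,a)\in F\times[\Sigma]$. We partition the options into \emph{lanes} in three ways. The type-1 lane of $(xy,a)$ is determined by $xy$, its type-2 lane by $(x,a)$, and its type-3 lane by $(y,g_{xy}(a))$. Put $N_1=|F|$, $N_2=|A|$ and $N_3=|B|$. For a set $T$ of options, let $\lambda_k(T)$ be the number of type-$k$ lanes meeting $T$, divided by $N_k$. A satisfying labeling gives a set with $\lambda_1=\lambda_2=\lambda_3=1$. In a No instance,
\begin{equation}\label{eq:sound}
\lambda_2(T)+\lambda_3(T)\le J\quad\Longrightarrow\quad\lambda_1(T)\le1/J.
\end{equation}
This is the usual list-decoding argument. Give each vertex the labels of its lanes that meet $T$. By biregularity, vertices with more than $2J^2$ labels touch at most a $1/(2J)$ fraction of the edges. Choosing a random label from each list shows that $\eta\ge(\lambda_1-1/(2J))/(4J^4)$, which is~\eqref{eq:sound}.

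Greedily find $\chi\colon A\cup B\to[\Delta^2]$ that separates any two vertices with a common neighbor. Give the option $o=(xy,a)$ three \emph{heights}
\[
h_1(o)=a,\qquad h_2(o)=\Sigma+\chi(y),\qquad h_3(o)=\Delta^2+\Sigma+2\Sigma\chi(x)-a.
\]
Then $1\le h_1(o)<h_2(o)<h_3(o)<M$ for a constant integer $M$. The height $h_k$ is injective on each type-$k$ lane, and we order the lane by decreasing $h_k$. If $o'$ follows $o$ on a type-$k$ lane, then
\begin{equation}\label{eq:drop}
h_k(o)-h_k(o')>h_l(o)-h_l(o')\qquad\text{for }l\ne k.
\end{equation}
Indeed, for $k=1$ the three drops are $(1,0,-1)$, and for $k=2$ only $h_2$ changes. For $k=3$, $h_2$ is unchanged. If $x$ stays the same, then $h_1$ rises. Otherwise $h_3$ drops by more than $\Sigma$ and $h_1$ by less than $\Sigma$.

\emph{The network.}
Let $\theta$ be the reciprocal of a large integer constant, and let $m=\theta^{-M}$. Constants in $O(\cdot)$ depend only on $\Sigma$ and $\Delta$. A \emph{stage} has a node for each option and three \emph{gates} $t_1,t_2,t_3$. We specify its weights through the reverse chain, which moves
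\begin{itemize}
\item from $o$ to the next option $o'$ of its type-$k$ lane with probability $\theta^{h_k(o)-h_k(o')}$;
\item from the last option $o$ of a type-$k$ lane to $t_k$ with probability $\theta^{h_k(o)}$;
\item for $k=2,3$, from $t_{k-1}$ to $t_k$ with probability $1/2$, and from $t_{k-1}$ to the first option $o$ of each type-$k$ lane with probability $\theta^{M-h_k(o)}/(2N_k)$.
\end{itemize}
For small $\theta$, the probabilities out of each node sum to at most $1$. A \emph{ladder} consists of stages $1,\dots,m$. From $t_3$ of each stage the chain moves with probability $1$ to $t_1$ of the next stage, or to a root $r$ after stage $m$. The network consists of $N$ ladders sharing $r$, with $N$ chosen below.

Let $\lambda_0\le2\Sigma$ be the value of $\lambda_2+\lambda_3$ on the set of all options, and put $\phi_0=(1+\theta^M\lambda_0)/4\in[1/4,1]$. The gates and the root have valuation $0$. Option $o$ of stage $s$ has valuation
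\[
\phi_0^{\,s}\,\theta^{M-1-h_1(o)}/(2m\Sigma N_1)
\]
with probability $\theta$, and $0$ otherwise. These values sum to at most $1/2$ over a ladder. By (P), $Z_i\le c$ for every $i\ne r$ under every strategy.

It remains to find the maximum of $Z_r$. Other seeds can only reduce it. Also, flows are nondecreasing in every $q_i(p_i)$ and $p_iq_i(p_i)$. We may therefore assume that $S=\{r\}$, that in each stage some set $T$ of options is charged its positive value, and that all other prices are $0$.

\emph{One stage.}
Consider a path from $o$ to $t_k$ that contains no other gate. By~\eqref{eq:drop}, its weight is $\theta^d$ for an integer $d\ge h_k(o)$, with equality only for the path along the type-$k$ lane. There are at most $3^{d+1}$ such paths with exponent $d$. Hence those that leave the lane have total weight $O(\theta^{h_k(o)+1})$.

Let $\phi(T)$ be the total weight of the paths from $t_1$ to $t_3$, with an extra factor $\theta$ for each node in $T$. The path $t_1t_2t_3$ contributes $1/4$. Replacing its step into $t_k$ by a whole type-$k$ lane contributes $\theta^M/(4N_k)$ if the lane misses $T$, and at most $\theta$ times this otherwise. A detour through options cannot end at a gate already visited. So every other path leaves its lane, or makes one detour from $t_1$ to $t_3$, or makes two detours. Since $h_2<h_3$, these contribute $O(\theta^{M+1})$ in total. Therefore
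\[
\phi(T)=\phi_0\big[1-\theta^M(\lambda_2(T)+\lambda_3(T)+O(\theta))\big].
\]

Next consider the paths from $o\in T$ to $t_3$, with a factor $\theta$ for each later node in $T$. Recall that $h_1(o)$ is the smallest height of $o$. The total weight is thus $\theta^{h_1(o)}(1/4+O(\theta))$ if $o$ is the last member of $T$ on its type-1 lane, and $O(\theta^{h_1(o)+1})$ otherwise. With $\kappa=1/(8m\Sigma)$, the flow that starts in stage $s$ and reaches its gate $t_3$ is $\kappa\phi_0^s\theta^M(\lambda_1(T)+O(\theta))$.

\emph{One ladder.}
Write the value of $Z$ at gate $t_3$ of stage $s$ as $\kappa\phi_0^sX_s$. Fix $\theta$ so small that $m\ge J$ and the $O(\theta)$ errors added to $\lambda_1$ and to $\lambda_2+\lambda_3$ are at most $1/J$. Then $X_0=0$ and
\[
X_s=X_{s-1}+\frac1m\big[\lambda_1+e_s-(\lambda_2+\lambda_3+e_s')X_{s-1}\big],\qquad|e_s|,|e'_s|\le1/J,
\]
where the $\lambda_k$ are evaluated at the set charged in stage $s$.

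In a Yes instance, use the satisfying labeling in every stage. Then $X_s\ge(1-3/m)X_{s-1}+3/(4m)$, so $X_m\ge(1-e^{-3})/4>1/5$.

In a No instance, we show by induction that $X_s\le(3/J)(1+s/m)$. If $\lambda_1\le1/J$, then $X_s-X_{s-1}\le3/(Jm)$, because $X_{s-1}\le1$. Otherwise~\eqref{eq:sound} gives
\[
X_s\le\Big(1-\frac{J-1}m\Big)X_{s-1}+\frac2m\le\max\Big\{X_{s-1},\frac2{J-1}\Big\}.
\]
Both cases preserve the claim, so $X_m\le6/J$.

Finally, let $N=\lfloor J/(12\kappa\phi_0^m)\rfloor$. This is bounded by a constant, so the reduction is polynomial, and $J/24\le N\kappa\phi_0^m\le J/12$. In a Yes instance we get $Z_r\ge J/120=Kc$. In a No instance $Z_r\le c$ always holds, so $\pi(S,\p)=\sum_{i\in S}(Z_i-c)\le0$.
\end{proof}

Suppose that a randomized polynomial-time algorithm had expected profit at least $\alpha R^*-\beta C^*-1$ for constants $\alpha>0$ and $\beta$. For large $K$, it would earn at least $1$ in the Yes case and at most $0$ in the No case. Repeated runs and simulations would tell these apart, giving $\mathbf{NP}\subseteq\mathbf{BPP}$ and hence $\mathbf{NP}=\mathbf{RP}$.

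\section{Profit Maximization Algorithms}\label{sec:algo}

\subsection{The \QR{} Algorithm for Acyclic Networks}

Let $G$ be acyclic. We process nodes \emph{bottom-up}, meaning $j$ before $i$ whenever $(i,j)\in E$. Define
\[
H(z)=z-c-c\ln(z/c)\quad\text{for }z\ge c,\qquad H(z)=0\quad\text{for }0\le z\le c.
\]
This function is convex, differentiable, nondecreasing and $1$-Lipschitz, with $H'(z)=1-c/z$ for $z\ge c$.

Given $\epsilon\in(0,1)$, let $\delta=1/\lceil3n/\epsilon\rceil$ and
\[
\Psi_i(y)=\max_{p\in\{0,\delta,\dots,1\}}q_i(p)(p+y).
\]
This function is also convex, nondecreasing and $1$-Lipschitz. Rounding a price down shows that $q_i(p)(p+y)\le\Psi_i(y)+\delta$ for all $p\in[0,1]$ and $y\ge0$.

\paragraph{The Linear Program.}
We relax each $Y_i$ to a random \emph{level} in $L=\{0,\delta,\dots,n\}$. The variable $\mu_i(y,s)$ stands for the probability that $i$ has level $y$ and seed indicator $s\in\{0,1\}$. Write $\mu_i(y)=\mu_i(y,0)+\mu_i(y,1)$. For $(i,j)\in E$, the variable $\nu_{ij}(y,y')$ stands for the probability that $i$ has level $y$ while $j$ is a non-seed of level $y'$. All variables are nonnegative.
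\begin{align*}
\text{maximize}\quad&\sum_i\sum_y\mu_i(y,1)\,H(\Psi_i(y))\\
\text{subject to}\quad&\sum_y\mu_i(y)=1,\qquad\sum_{y'}\nu_{ij}(y,y')\le\mu_i(y),\qquad\sum_y\nu_{ij}(y,y')\le\mu_j(y',0),\\
&y\,\mu_i(y)\le\sum_jw_{i,j}\sum_{y'}\nu_{ij}(y,y')\,\Psi_j(y').
\end{align*}
Each constraint is imposed for all values of its free indices. We solve the program with the objective coefficients replaced by rational lower approximations within $\delta$. Let $\mathrm{LP}$ be the exact objective value of the solution found.

\begin{lemma}\label{lem:relax}
For every strategy $(S^*,\p^*)$, with flows $Z_i^*$, we have $\mathrm{LP}\ge\sum_{i\in S^*}H(Z_i^*)-3n\delta$.
\end{lemma}
\begin{proof}
Bottom-up, let $y_i^\circ$ be $\sum_{j\notin S^*}w_{i,j}\Psi_j(y_j^\circ)$ rounded down to a multiple of $\delta$. Since $\Psi_j(y)\le1+y$, induction shows that $1+y_i^\circ$ is at most the total weight of the paths ending at $i$. By (P), $y_i^\circ\in L$. The point masses describing these levels and the set $S^*$ are therefore feasible.

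Let $e_i=\max\{0,Z_i^*-\Psi_i(y_i^\circ)\}$. By~\eqref{eq:rec} and the properties of $\Psi_i$,
\[
e_i\le2\delta+\sum_{j\notin S^*}w_{i,j}e_j.
\]
Sum over $i$ and use $\sum_iw_{i,j}\le1$ to get $\sum_{i\in S^*}e_i\le2n\delta$. So the feasible point has value at least $\sum_{i\in S^*}H(Z_i^*)-2n\delta$. Approximating the objective loses at most another $n\delta$.
\end{proof}

\paragraph{Quantiles.}
Draw $(y,s)$ from $\mu_i$. Let $y_i$, $z_i$ and $u_i$ be the nonincreasing, right-continuous step functions on $[0,1)$ that are distributed as $y$, $\Psi_i(y)$ and $(1-s)\Psi_i(y)$, respectively. Then $z_i=\Psi_i(y_i)$ and $0\le u_i\le z_i$ pointwise. Since $H(0)=0$,
\begin{equation}\label{eq:LP}
\mathrm{LP}=\sum_i\int_0^1\big[H(z_i)-H(u_i)\big].
\end{equation}
Partition $[0,1)$ into polynomially many intervals, called \emph{cells}, on which all these functions are constant. Every function on $[0,1)$ below is constant on cells.

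Write $g\preceq g'$ if $\int_0^ag\le\int_0^ag'$ for all $a\in[0,1]$. Summation by parts gives
\begin{equation}\label{eq:abel}
g\preceq g',\quad\varphi\ge0\text{ nonincreasing}\quad\Longrightarrow\quad\varphi g\preceq\varphi g'.
\end{equation}

\begin{lemma}\label{lem:major}
$y_i\preceq\sum_jw_{i,j}u_j$ for every $i$.
\end{lemma}
\begin{proof}
Fix $a$. Let $\varphi(y)\in[0,1]$ be the fraction of the set $\{y_i=y\}$ that lies in $[0,a)$, taken to be $0$ if the set is empty. Put $m_j(y')=\sum_y\varphi(y)\nu_{ij}(y,y')$. The constraints give $m_j(y')\le\mu_j(y',0)$, $\sum_{y'}m_j(y')\le a$, and
\[
\int_0^ay_i=\sum_y\varphi(y)\,y\,\mu_i(y)\le\sum_jw_{i,j}\sum_{y'}m_j(y')\Psi_j(y').
\]
The inner sum integrates $u_j$ over a part of its distribution of mass at most $a$. Since $u_j$ is nonnegative and nonincreasing, that sum is at most $\int_0^au_j$.
\end{proof}

If Lemma~\ref{lem:major} held pointwise, every cell would describe attainable flows. But it holds only for prefix integrals, so a cell may receive less flow than the program promised it. The next lemma shows that the seeds can be redistributed among cells so as to preserve both the objective and the prefix inequalities.

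\begin{lemma}\label{lem:cap}
Let $z$ be nonincreasing, $0\le u\le z$, $\tilde z\ge0$ and $z\preceq\tilde z$. One can compute in polynomial time a function $\tilde u$ such that $\min\{\tilde z,c\}\le\tilde u\le\tilde z$, $u\preceq\tilde u$, and
\[
\int_0^1\big[H(\tilde z)-H(\tilde u)\big]\ge\int_0^1\big[H(z)-H(u)\big].
\]
\end{lemma}
\begin{proof}
We build a function $\tau$ from left to right, starting at $a=0$. Let $t\ge0$ be the least number such that
\begin{equation}\label{eq:cap}
\int_a^b\min\{\tilde z,t\}\ge\int_a^bu\qquad\text{for every cell endpoint }b>a.
\end{equation}
By minimality, equality holds for some $b$. (If $t=0$, it holds for all $b$.) Set $\tau=t$ on the \emph{block} $[a,b)$, and continue from $b$.

At the first step, $t=\max\tilde z$ satisfies~\eqref{eq:cap}, because $u\le z\preceq\tilde z$. At each later step the previous $t$ satisfies it, as we see by subtracting the equality for the previous block. Hence $\tau$ is well defined and nonincreasing. Each $t$ is found by solving piecewise linear equations in one variable.

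Put $u'=\min\{\tilde z,\tau\}$. Then $u\preceq u'$. Moreover, $u$ and $u'$ have equal integrals on every block, so
\begin{equation}\label{eq:slack}
\int_0^1H'(\tau)(u'-u)=0.
\end{equation}

For $t,x\ge0$ define
\[
\Phi_t(x)=\max_{0\le v\le x}\big[H(x)-H(v)+H'(t)v\big].
\]
By convexity of $H$, the maximum is attained at $v=\min\{x,t\}$. Thus $\Phi_t'(x)=H'(\max\{x,t\})$, and $\Phi_t$ is convex. Pointwise on $[0,1)$,
\begin{align*}
H(\tilde z)-H(u')+H'(\tau)u'=\Phi_\tau(\tilde z)&\ge\Phi_\tau(z)+H'(\max\{z,\tau\})(\tilde z-z)\\
&\ge H(z)-H(u)+H'(\tau)u+H'(\max\{z,\tau\})(\tilde z-z).
\end{align*}
Now integrate. The terms with $H'(\tau)$ cancel by~\eqref{eq:slack}. The last term has a nonnegative integral by~\eqref{eq:abel}, because both $z$ and $\tau$ are nonincreasing. This proves the required inequality for $u'$.

Finally, set $\tilde u=\min\{\tilde z,\max\{\tau,c\}\}$. Then $\tilde u\ge u'$, and $H(\tilde u)=H(u')$ because $H$ vanishes on $[0,c]$.
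\end{proof}

\begin{algorithm}[t]
\caption{\QR{} ($G$, $c$, $(q_i)_{i\in V}$, $\epsilon$)}
Solve the linear program, and form the functions $y_i,z_i,u_i$ and the cells\;
\ForEach{node $i$, bottom-up}{
 $\tilde y_i\gets\sum_jw_{i,j}\tilde u_j$ and $\tilde z_i\gets\Psi_i(\tilde y_i)$\;
 Obtain $\tilde u_i$ by applying Lemma~\ref{lem:cap} to $z_i,u_i,\tilde z_i$\;
 $x_i\gets1-\tilde u_i/\tilde z_i$, with $x_i=0$ where $\tilde z_i=0$\;
}
Choose the cell that maximizes $\sum_ix_i(\tilde z_i-c)$, and evaluate all functions there\;
For each $i$, let $p_i$ be a price attaining $\Psi_i(\tilde y_i)$\;
Round the seeding probabilities $x_i$ to a set $S$ by conditional expectations\;
Output $S,\p$\;
\end{algorithm}

\begin{theorem}\label{thm:dag}
On acyclic networks, \QR{} is deterministic and runs in time polynomial in the input size and $1/\epsilon$. For every strategy $(S^*,\p^*)$, its output satisfies
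\[
\pi(S,\p)\ge\sum_{i\in S^*}H(Z_i^*)-\epsilon.
\]
In particular, if $R^*\ge C^*>0$, then
\[
\pi(S,\p)\ge R^*-C^*-C^*\ln\frac{R^*}{C^*}-\epsilon.
\]
\end{theorem}
\begin{proof}
We first check that Lemma~\ref{lem:cap} applies at every node $i$. Inductively, $u_j\preceq\tilde u_j$ at all earlier nodes, so $y_i\preceq\tilde y_i$ by Lemma~\ref{lem:major}. With $\Psi_i'$ the right derivative, convexity gives
\[
\tilde z_i\ge z_i+\Psi_i'(y_i)(\tilde y_i-y_i).
\]
The function $\Psi_i'(y_i)$ is nonnegative and nonincreasing on $[0,1)$. So $z_i\preceq\tilde z_i$ by~\eqref{eq:abel}, as required.

Wherever $x_i>0$ we have $\tilde z_i>c$. Hence, on every cell,
\[
x_i(\tilde z_i-c)=H'(\tilde z_i)(\tilde z_i-\tilde u_i)\ge H(\tilde z_i)-H(\tilde u_i).
\]
Sum over $i$ and integrate. By Lemma~\ref{lem:cap} and~\eqref{eq:LP}, the chosen cell has $\sum_ix_i(\tilde z_i-c)\ge\mathrm{LP}$.

Fix that cell and its prices, and seed each $i$ independently with probability $x_i$. Since $Z_j$ does not depend on whether $j$ is a seed, $\E U_j=(1-x_j)\E Z_j$. The acyclic form of~\eqref{eq:rec} then gives $\E Z_i=\tilde z_i$ by induction. By Lemma~\ref{lem:path}, the expected profit is $\sum_ix_i(\tilde z_i-c)$.

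For fixed prices, the expected profit is multilinear in the seeding probabilities, and the same recursion evaluates it exactly. We can thus move the probabilities to $0$ or $1$ one at a time without loss. So $\pi(S,\p)\ge\mathrm{LP}$, and Lemma~\ref{lem:relax} gives the first bound. The second follows from Jensen's inequality:
\[
\sum_{i\in S^*}H(Z_i^*)\ge|S^*|\,H(R^*/|S^*|)=\Gamma(R^*,C^*).
\]

As for running time, the program has polynomial size and no new cells are ever created. The values of $\tilde y_i,\tilde z_i,\tilde u_i$ are at most $n$. They are affine combinations of earlier values, with coefficients of polynomial bit length formed from the input and the solution of the program. Each node therefore adds only polynomially many bits to their common denominator.
\end{proof}

\subsection{The \NR{} Algorithm for General Networks}

A network with cycles has no bottom-up order. We look instead for a state in which each price maximizes $Z_i$ and a node is seeded when $Z_i$ exceeds a threshold $\tau$. It is enough for these conditions to hold on average, which no-regret learning achieves.

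We use the Hedge algorithm~\cite{FS}. Suppose that there are $d$ actions and that a payoff vector with entries in $[-n,n]$ is revealed after each of $T$ rounds. For every sequence of vectors, the distributions chosen by Hedge have average payoff at least that of the best fixed action minus $O(n\sqrt{(\ln d)/T})$.

In this subsection $\delta=1/\lceil6n/\epsilon\rceil$. Every node has two copies of Hedge. Its \emph{price learner} chooses a multiple of $\delta/2$ in $[0,1]$, and its \emph{seed learner} chooses whether to join $S$. Take $T$ polynomially large, so that all average regrets are at most $\delta/2$.

Given a strategy and a sampled live-edge graph, define $\hat Y_i$ like $Y_i$, with each path weight replaced by the indicator that the path is live. Each node has at most one live path to $i$. So $\hat Y_i$ lies in $[0,n-1]$, is easy to compute, and has mean $Y_i$.

\begin{algorithm}[t]
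\caption{\NR{} ($G$, $c$, $(q_i)_{i\in V}$, $\epsilon$)}
Record a strategy with no seeds\;
\ForEach{multiple $\tau$ of $\delta$ in $[c,n]$}{
 Restart all learners\;
 \For{$T$ rounds}{
  Let all learners draw their actions independently, and record the resulting $(S,\p)$\;
  Sample a live-edge graph and compute every $\hat Y_i$\;
  Give the price learner of $i$ the payoff $q_i(p)(p+\hat Y_i)$ for each price $p$\;
  Give the seed learner of $i$ the payoff $q_i(p_i)(p_i+\hat Y_i)-\tau$ for joining, and $0$ otherwise\;
 }
}
Simulate the recorded strategies until the expected maximum error of the profit estimates is at most $\delta$\;
Output the strategy with the largest estimate\;
\end{algorithm}

\begin{theorem}\label{thm:gen}
On every network, \NR{} runs in time polynomial in the input size and $1/\epsilon$. Let $(S^*,\p^*)$ be any strategy. Put $\Lambda=1$ if $q_i^*=1$ for every node $i$ on a directed cycle, and $\Lambda=3+\ln n$ otherwise. If $R^*\ge\Lambda C^*>0$, then
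\[
\E\,\pi(S,\p)\ge\Big(\sqrt{R^*/\Lambda}-\sqrt{C^*}\Big)^2-\epsilon.
\]
\end{theorem}

The proof needs one fact about the reverse chain. A \emph{loop} of a path $\beta=(i_0,\dots,i_\ell)$ is a closed walk of positive length at $i_0$ whose interior avoids all nodes of $\beta$. Let $\rho(\beta)\le1$ be the total weight of its loops, and let $\sigma(\beta)=\sum_{t=0}^\ell\rho(i_t,\dots,i_\ell)$.

\begin{lemma}\label{lem:loop}
For any nodes $i$ and $s$, the sum of $W(\beta)e^{\sigma(\beta)}$ over all paths $\beta$ from $i$ to $s$ is at most $e$.
\end{lemma}
\begin{proof}
Write $\rho_t=\rho(i_t,\dots,i_\ell)$. Then $W(\beta)e^{\sigma(\beta)-1}\le W(\beta)\prod_{t<\ell}\sum_{r\ge0}\rho_t^r$. The right side is the total weight of the walks obtained from $\beta$ by inserting, at each $i_t$ with $t<\ell$, any sequence of loops of $(i_t,\dots,i_\ell)$. Such a walk ends at its first visit to $s$. It determines $\beta$ and the inserted loops, because $i_t$ is the node just before the first visit to $i_{t+1}$. Summing over $\beta$ thus gives at most the probability that the chain reaches $s$ from $i$.
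\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
There are polynomially many rounds, and polynomially many simulations suffice by Hoeffding's inequality. This gives the running time.

Fix $\tau$, and consider the strategy recorded in a uniformly random round. Expectations, also denoted by bars, are over this round and the randomness of the algorithm. Given the past, each learner's draw is independent of its payoff vector. The regret bounds and the price grid therefore give, for all $i$,
\begin{gather}
\bar Z_i\ge q_i(p)(p+\bar Y_i)-\delta\qquad\text{for all }p\in[0,1],\label{eq:price}\\
\E\big[\ind[i\in S](Z_i-\tau)\big]\ge-\delta,\qquad\bar U_i\le\tau+\delta.\label{eq:seed}
\end{gather}
The two parts of~\eqref{eq:seed} come from comparing with never joining and with always joining. Let $k=|S^*|$, $D_0=\bar R+k(\tau+\delta)$ and $D=D_0+n\delta$. Our main task is to prove that $R^*\le\Lambda D$.

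\emph{Step 1: a forest of paths.}
Let $\mathcal B$ be the set of paths that meet $S^*$ exactly in their last node. Make it a forest by letting the parent of a path be the path without its first node. The roots are the nodes of $S^*$. By (P), $\sum_{\beta\in\mathcal B}W(\beta)\le n$.

For $\beta\in\mathcal B$, we write $i$ for its first node and $A$ for the set of its other nodes. Put $z(\beta)=\E Z_i^A$, $y(\beta)=\E Y_i^A$ and $u(\beta)=\E U_i^A$. By~\eqref{eq:rec},
\begin{equation}\label{eq:child}
W(\beta)y(\beta)\ge\sum_{\beta'\text{ child of }\beta}W(\beta')u(\beta').
\end{equation}
Also $Z_i^A-Y_i^A=p_iq_i(p_i)-(1-q_i(p_i))Y_i^A\ge Z_i-Y_i$. Together with~\eqref{eq:price} at $p=0$, this gives
\begin{equation}\label{eq:gain}
z(\beta)-y(\beta)\ge\bar Z_i-\bar Y_i\ge-\delta.
\end{equation}

Suppose that $g,g'\colon\mathcal B\to[0,1]$ satisfy $g(\beta')\le g'(\beta)$ whenever $\beta'$ is a child of $\beta$. Then~\eqref{eq:child} yields
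\begin{equation}\label{eq:tele}
\sum_\beta W(\beta)\big[g(\beta)z(\beta)-g'(\beta)y(\beta)\big]\le\sum_\beta W(\beta)\big[z(\beta)-u(\beta)\big]+\sum_{s\in S^*}\bar U_s\le D_0.
\end{equation}
The last inequality uses $z(\beta)-u(\beta)\le\E[\ind[i\in S]Z_i]$, fact (P), Lemma~\ref{lem:path} and~\eqref{eq:seed}.

Let $\mathcal A\subseteq\mathcal B$ be an antichain, that is, no member is an ancestor of another. Let $g'$ indicate the proper ancestors of its members, and let $g$ indicate these together with $\mathcal A$. Then~\eqref{eq:tele} and~\eqref{eq:gain} give
\begin{equation}\label{eq:anti}
\sum_{\beta\in\mathcal A}W(\beta)z(\beta)\le D.
\end{equation}

\emph{Step 2: comparison with the benchmark.}
Let $Q(\beta)=\prod_{j\in A}q_j^*$. By Lemma~\ref{lem:path}, $R^*=\sum_\beta W(\beta)Q(\beta)p_i^*q_i^*$. By~\eqref{eq:price} and~\eqref{eq:gain},
\begin{align*}
p_i^*q_i^*&\le q_i^*(\bar Z_i-\bar Y_i)+(1-q_i^*)\bar Z_i+\delta\\
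&\le z(\beta)-q_i^*y(\beta)+(1-q_i^*)\big(\bar Z_i-z(\beta)\big)+\delta.
\end{align*}
Apply~\eqref{eq:tele} with $g(\beta)=Q(\beta)$ and $g'(\beta)=q_i^*Q(\beta)$. We obtain
\[
R^*\le D+\mathcal E,\qquad\text{where}\quad\mathcal E=\sum_\beta W(\beta)Q(\beta)(1-q_i^*)\big(\bar Z_i-z(\beta)\big).
\]
Here $\bar Z_i-z(\beta)$ is the sum of $\E f(\alpha)$ over the paths $\alpha$ that end at $i$ and meet $A$. A nonzero term of $\mathcal E$ thus requires $i$ to lie on a cycle and $q_i^*<1$. This settles the case $\Lambda=1$.

\emph{Step 3: bounding $\mathcal E$.}
For such a pair $(\alpha,\beta)$, let $b\ne i$ be the last node of $\beta$ that lies on $\alpha$. Cut both paths at $b$, writing $\alpha=\alpha_1\alpha_2$ and $\beta=\beta_1\beta_2$. Then $\beta_2\in\mathcal B$, the path $\alpha_1$ is one of those counted in $z(\beta_2)$, and $\omega=\alpha_2\beta_1=(\omega_0,\dots,\omega_r)$ is a loop of $\beta_2$. Let $t$ be the position in $\omega$ at which $\alpha_2$ ends. The pair is determined by $(\alpha_1,\beta_2,\omega,t)$. Since $f(\alpha)\le f(\alpha_1)W(\alpha_2)$, it contributes at most
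\[
\E f(\alpha_1)\;W(\beta_2)\,W(\omega)\cdot(1-q^*_{\omega_t})\prod_{t<t'<r}q^*_{\omega_{t'}}.
\]
The factors after the dot telescope to at most $1$ when summed over $t$. Summing also over $\omega$ and $\alpha_1$ gives
\[
\mathcal E\le\sum_{\beta\in\mathcal B}W(\beta)z(\beta)\rho(\beta)=\int_0^\infty\sum_{\beta\in\mathcal A_x}W(\beta)z(\beta)\,dx,
\]
where $\mathcal A_x=\{\beta\in\mathcal B:\sigma(\beta)-\rho(\beta)\le x<\sigma(\beta)\}$.

These intervals for $x$ are disjoint along each branch of the forest, so $\mathcal A_x$ is an antichain. By~\eqref{eq:anti}, the integrand is at most $D$. By Lemma~\ref{lem:loop} and~\eqref{eq:seed}, it is also at most
\[
e^{-x}\sum_\beta W(\beta)e^{\sigma(\beta)}\bar Z_i\le e^{1-x}k\sum_{j\in V}\bar Z_j\le e^{1-x}k\big(\bar R+n(\tau+\delta)\big)\le ne^{1-x}D.
\]
Hence $\mathcal E\le D\int_0^\infty\min\{1,ne^{1-x}\}\,dx=(2+\ln n)D$. This proves $R^*\le\Lambda D$.

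\emph{Step 4: choosing the threshold.}
Put $R'=R^*/\Lambda$. We have shown that $\bar R\ge R'-k\tau-2n\delta$. Summing the first part of~\eqref{eq:seed} gives $\tau\E|S|\le\bar R+n\delta$. Since $\tau\ge c$,
\[
\bar R-c\,\E|S|\ge(1-c/\tau)(R'-k\tau)-3n\delta.
\]
At $\tau_0=\sqrt{cR'/k}\in[c,n]$, the product on the right equals $(\sqrt{R'}-\sqrt{C^*})^2$. Its derivative in $\tau$ is at least $-k$, so the grid point in $[\tau_0,\tau_0+\delta)$ loses at most $n\delta$. The best recorded strategy is at least as good as the average, and selecting by estimates loses at most $2\delta$ in expectation. The total loss is at most $6n\delta\le\epsilon$.
\end{proof}

In the restricted case of~\cite{LL}, every user accepts the optimal price, so $\Lambda=1$ on every network. Since $2\sqrt{R^*C^*}\le R^*/e+eC^*$, Theorem~\ref{thm:gen} then gives expected profit $(1-1/e)\hat\pi(S^*)-O(|S^*|)-\epsilon$. For that case alone, the bound~\eqref{eq:Gamma} of Jin et al.\ remains stronger.

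\section{Conclusions and Discussions}\label{sec:concl}

We have carried the approximation theory of \promax{} from fixed prices to the joint choice of seeds and prices. On acyclic networks, the best known fixed-price guarantee survives intact against the joint optimum. With cycles, an unbounded loss is unavoidable unless $\mathbf{NP}=\mathbf{RP}$, and a logarithmic loss in the revenue term suffices.

Several questions remain. First, the correct growth rate of $\Lambda$ is only known to be unbounded and $O(\log n)$. Second, the curve $\Gamma$ is optimal for general submodular functions, but we have not proved a matching lower bound for acyclic LT-V instances. Third, our hard instances use different valuation distributions for different users, so a constant $\Lambda$ may be possible when all users share one distribution. Finally, both algorithms were designed for their guarantees, and we have not evaluated them experimentally.

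\end{document}
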